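\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,multirow,hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Prophet Upper Bounds for Static Item Pricing\\ with MPH-$k$ Valuations: Tight for $k\ge 25$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an online MPH-$k$ auction, agents with independent random valuations arrive one by one, and each complementarity involves at most $k$ items. This model contains the $k$-bounded auction problem, but it places no limit on the size of a bundle. For $k\ge2$, static anonymous item prices are known to guarantee a fraction $\alpha_k=(\sqrt k-\sqrt{k-1})^2\approx 1/(4k-2)$ of the expected offline optimum. The best known upper bound for such prices was $1/(k+1)$.

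We prove that $\alpha_k$ is exactly the optimal competitiveness of static anonymous item prices for every $k\ge 25$. For every $k\geq 2$ we prove an upper bound of $1/(4k-4)$, which determines the reciprocal of the optimal competitiveness up to an additive term of two. Both bounds hold for IID agents, and therefore also in the prophet-secretary and prophet models.
\end{abstract}

\section{Introduction}

A seller who meets buyers one at a time must part with items before learning who else wants them. This is most costly when items are complements, since selling one of them can make several others useless. Prophet inequalities measure the loss by comparing the expected welfare of an online allocation with the expected welfare of the best allocation in hindsight.

One way to limit complementarities is to limit the size of the bundles. In the {\it $k$-bounded auction problem} each agent wants at most $k$ items. Soto and Verdugo \cite{SV24} gave upper bounds for $k=2$ in the prophet, prophet-secretary and IID models, and Marinkovic, Soto and Verdugo \cite{MSV23} proved an upper bound of $O(\log k/k)$ for IID agents. For the simplest selling mechanism, which posts one fixed price per item, the answer in the prophet model is known exactly: Correa et al.\ \cite{CCFPW22} showed that item prices achieve $1/(k+1)$ and cannot achieve more.

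The standard way to limit complementarities without limiting the bundles is the {\it MPH-$k$ hierarchy} of Feige et al.\ \cite{FFIILS15}. An agent may want many items, but her value comes from groups of at most $k$ of them. Level one consists of the XOS valuations, level $k$ contains the $k$-bounded valuations, and every monotone valuation belongs to some level. Feldman, Gravin and Lucier \cite{FGL15} showed that item prices achieve $1/(4k)$ at level $k$. D\"utting et al.\ \cite{DFKL20} improved this to $1/(4k-2)$, and Braun and Kesselheim \cite{BK23} improved it, for $k\ge 2$, to
\[
\alpha_k=\big(\sqrt k-\sqrt{k-1}\big)^2=\frac{1}{2k-1+2\sqrt{k(k-1)}}.
\]
The best upper bound that we know of in the literature is the $1/(k+1)$ inherited from $k$-bounded auctions. This leaves a gap of almost a factor of four. In particular, it was open whether the guarantee of Correa et al.\ extends to MPH-$k$ valuations; Braun and Kesselheim point out that its proof does not.

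\subsection{Our Results}

Throughout, item prices are static and anonymous. Our main result is that the guarantee of Braun and Kesselheim is optimal once $k$ is moderately large, even when the agents are identically distributed.

\begin{theorem}\label{thm:exact}
For every $k\ge 25$ and $\gamma>0$, there is an MPH-$k$ instance in the prophet IID model on which every vector of item prices has expected welfare at most $(\alpha_k+\gamma)\,\EE[\OPT]$. Consequently, for $k\geq 25$ the optimal competitiveness of item prices is exactly $\alpha_k$ in the prophet, prophet-secretary and prophet IID models.
\end{theorem}

We prove Theorem \ref{thm:exact} in Section \ref{sec:exact}. We do not determine the exact value for $2\le k\le 24$. A second construction covers these cases up to an additive term of two in the reciprocal, since $\alpha_k>1/(4k-2)$.

\begin{theorem}\label{thm:all}
For every $k\ge 2$ and $\gamma>0$, there is an MPH-$k$ instance in the prophet IID model on which every vector of item prices has expected welfare at most $\big(\frac1{4k-4}+\gamma\big)\EE[\OPT]$.
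\end{theorem}

We prove Theorem \ref{thm:all} in Section \ref{sec:all}. It shows that the guarantee $1/(k+1)$ fails for MPH-$k$ valuations at every level $k\ge2$. For instance, item prices achieve $1/3$ in 2-bounded auctions, but at most $1/4$ when an agent may collect the value of many pairs.

The loss in the IID model is due to the mechanism. The algorithm of \cite{MSV23} for $k$-bounded auctions extends directly to MPH-$k$ valuations and achieves $(1-e^{-k})/k$ (Proposition \ref{prop:iid}). Hence item prices can be worse than the best online algorithm by a factor of $4-O(1/k)$. Table \ref{tab} collects the bounds.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Arrival model & Lower bound & Previous upper bound & Upper bound (this work)\\
\hline
Prophet & \multirow{3}{*}{$\alpha_k$ \cite{BK23}} & $1/(k+1)$ \cite{CCFPW22} &
\multirow{3}{*}{\begin{tabular}{c}$\alpha_k$ for $k\ge25$\\ $1/(4k-4)$ for $k\ge2$\end{tabular}}\\
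Prophet-secretary & & $O(\log k/k)$ \cite{MSV23} & \\
IID & & $O(\log k/k)$ \cite{MSV23} & \\
\hline
\end{tabular}
\caption{Competitiveness of static anonymous item prices for MPH-$k$ valuations, $k\geq 2$.}
\label{tab}
\end{table}

Both proofs follow an approach that we describe in Section \ref{sec:approach}. As in the examples of \cite{FGL15,CCFPW22}, agents of low value arrive early and spoil the bundle of a valuable agent. The new ingredient is a sequence of spoilers that adapts to the prices, and whose members lose interest at the same moment as the valuable agent. Items indexed by a product space have been used before, for example in the IID upper bound of Esfandiari and Hajiaghayi \cite{EH26} for XOS valuations. To handle arbitrary prices we use a decomposition due to Fujishige \cite{Fuj80} and an inequality of Carlen, Lieb and Loss \cite{CLL06}.

\section{Preliminaries}\label{sec:prelim}

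Let $\Omega$ be a finite set of items. A valuation $v\colon 2^\Omega\to\RR_+$ is {\it PH-$k$} if $v(S)=\sum_{e\subseteq S}w(e)$ for nonnegative weights $w$ supported on nonempty sets of at most $k$ items, called hyperedges. It is {\it MPH-$k$} if it is a pointwise maximum of PH-$k$ valuations. A product of $k$ nonnegative additive functions is PH-$k$. All the valuations in our instances are PH-$k$.

There are $m$ agents, whose valuations are drawn independently from known distributions. We write $\OPT$ for the maximum welfare of an allocation of disjoint bundles. The arrival order is arbitrary in the \textbf{prophet model} and uniformly random in the \textbf{prophet-secretary model}. In the \textbf{prophet IID model} all distributions are equal, so an upper bound for it holds in the other two models.

A vector of {\it item prices} $p\in\RR_+^\Omega$ is chosen from the distributions before any agent arrives. Each agent buys a set $S$ of unsold items that maximizes her utility $v(S)-p(S)$, where $p(S)=\sum_{u\in S}p(u)$. Ties may be broken by any rule that does not look at the valuations of later agents, including a rule chosen by the seller. The prices are $\alpha$-competitive if the expected welfare is at least $\alpha\,\EE[\OPT]$. Our upper bounds hold for each $p$, so they also hold for randomly chosen prices.

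Braun and Kesselheim \cite[Lemmas 1, 2 and 6]{BK23} proved that, for $k\ge2$, every MPH-$k$ instance has item prices that are $\alpha_k$-competitive in every arrival order. Thus the second sentence of Theorem \ref{thm:exact} follows from the first. For comparison, we record the extension of the IID guarantee of \cite{MSV23}.

\begin{proposition}\label{prop:iid}
There is a $(1-e^{-k})/k$-competitive online algorithm for MPH-$k$ valuations in the prophet IID model.
\end{proposition}

\begin{proof}
When agent $i$ arrives, insert $v_i$ at a uniformly random position among $m-1$ fresh samples, and let $S_i$ be her bundle in an optimal allocation for this profile. Give her the unallocated items of $S_i$. The pairs $(v_i,S_i)$ are independent, each item lies in $S_i$ with probability at most $1/m$, and $\EE[v_i(S_i)]=\EE[\OPT]/m$. If $m\le k$, the first agent suffices. Otherwise, take a PH-$k$ function that is at most $v_i$ and equals it at $S_i$. Each of its hyperedges avoids $S_1,\dots,S_{i-1}$ with probability at least $(1-k/m)^{i-1}$. Summing over $i$ gives a competitiveness of at least $(1-(1-k/m)^m)/k\geq(1-e^{-k})/k$.
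\end{proof}

\section{The Ascending Spoilers Approach}\label{sec:approach}

We first explain informally where $\alpha_k$ comes from. Suppose that a {\it main agent} values a regular $k$-uniform hypergraph of total weight one, and that the seller spreads a total price $x<1$ evenly over the items. Suppose also that an earlier agent, a {\it spoiler}, buys a fraction $t$ of the items, no two of them in a common hyperedge. The remaining items have value $1-kt$ and price $x(1-t)$. These are equal when $t$ is
\begin{equation}\label{eq:tau}
\tau(x)=\frac{1-x}{k-x},\qquad\text{that is,}\qquad \frac{1-k\tau(x)}{1-\tau(x)}=x .
\end{equation}
If the spoiler's value barely covers her payment, the main agent is driven out, and the welfare is only
\begin{equation}\label{eq:alpha}
x\tau(x)=2k-1-(k-x)-\frac{k(k-1)}{k-x}\le 2k-1-2\sqrt{k(k-1)}=\alpha_k .
\end{equation}

The instance must be fixed before the seller chooses $x$. We therefore use spoilers of all {\it levels} $x$, in ascending order, so that the first one who can afford her bundle has almost no utility. The later spoilers have larger values per item and must not buy as well. We arrange this by making a purchase damage them at the same rate as it damages the main agent. Most of the work goes into prices that are not uniform, under which spoilers may buy only parts of their bundles.

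We now fix the framework for both proofs. Let $\varepsilon>0$ be small, with $1/\varepsilon$ an integer, and set
\[
\Delta=\varepsilon^2,\qquad I=(1-\varepsilon)/\Delta-1 .
\]
A spoiler of level $i\le I$ draws $x$ uniformly from $[i\Delta,(i+1)\Delta]$. Thus $x\le 1-\varepsilon$, and $I\Delta\ge1-2\varepsilon$. Each construction is an ordered list of $N$ {\it classes} of agents, where $N$ depends only on $k$ and $\varepsilon$. A sequence of class labels is {\it regular} if every class appears and the first appearances follow the order of the list. Repetitions may occur anywhere.

\begin{lemma}\label{lem:order}
There are an integer $m$ and a distribution on $\{1,\dots,N\}$, depending only on $N$ and $\varepsilon$, such that $m$ independent labels form a regular sequence with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $r=\varepsilon/(2N)$, and give class $c$ a probability proportional to $r^c$. In an infinite sequence, the first label from $\{c,\dots,N\}$ is $c$ with probability at least $1-r$. So the first appearances are in order with probability at least $1-\varepsilon/2$. Take $m$ so large that all classes appear among the first $m$ labels with probability at least $1-\varepsilon/2$.
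\end{proof}

In our IID instances, each of the $m$ agents draws a class as in Lemma \ref{lem:order} and then a valuation from that class. Each construction has a size parameter, which we send to its limit with $k$, $\varepsilon$ and $m$ fixed. We write $o(1)$ for a random variable whose expected absolute value tends to zero in this limit, uniformly over the prices and the tie-breaking rule. Since $m$ is fixed, the sum of such errors over all agents is again $o(1)$. The constants in $O(\varepsilon)$ are absolute.

In both constructions, the last class is a main agent with value $1-3\varepsilon$ for $\Omega$. Hence $\EE[\OPT]\ge(1-\varepsilon)(1-3\varepsilon)$. Moreover, there is a probability measure $\mu$ on $\Omega$ such that $v(S)\le\mu(S)$ for every valuation $v$ and set $S$. The welfare is therefore at most one, and irregular sequences contribute at most $\varepsilon$ to its expectation. To prove an upper bound of $\beta$, it suffices to show the following:
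\begin{equation}\label{eq:goal}
\text{for every $p$ and every fixed regular sequence, the welfare is at most }\beta+O(\varepsilon)+o(1).
\end{equation}

\section{The Tight Upper Bound for $k\ge25$: Proof of Theorem \ref{thm:exact}}\label{sec:exact}

For each level $i\in\{2,\dots,I\}$, let $t_i=\tau((i-2)\Delta)\in[\varepsilon/k,1/k]$, and create $n$ {\it coordinates} of level $i$. The size parameter is $n\to\infty$. The items are all the 0-1 vectors indexed by the coordinates.

We define a distribution $\nu$ on tuples $(u_1,\dots,u_k)$ of items. The {\it columns} $(u_1(s),\dots,u_k(s))$ are independent across coordinates $s$. For a coordinate of level $i$, the column is drawn as follows.
\begin{itemize}[itemsep=0pt]
\item With probability $1-\Delta$, we use the {\it sparse rule}: the column has a single one, in a uniformly random position, with probability $kt_i$, and is zero otherwise.
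\item With probability $\Delta$, the entries are independent Bernoulli variables with mean $t_i$.
\end{itemize}
Every column value has probability at least $\kappa=\Delta(\varepsilon/k)^k$, which does not depend on $n$. Each $u_h$ has the same product distribution $\mu$. Let $H_s=\{u:u(s)=1\}$, so that $\mu(H_s)=t_i$, and define
\[
P(S)=\nu(u_1,\dots,u_k\in S),\qquad P_s(S)=\nu(u_1,\dots,u_k\in S\mid u_1,\dots,u_k\in H_s).
\]
Both functions are PH-$k$. They satisfy $P(S)\le\mu(S)$ and $t_iP_s(S)\le\mu(S\cap H_s)$. The classes are, in order:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The additive agent, with valuation $\varepsilon\mu$.
\item For $i=2,\dots,I$, the spoiler of level $i$. She draws $x$ as above and, independently, a uniformly random coordinate $s$ of level $i$. Her valuation is $x\,t_iP_s$.
\item The main agent, with valuation $(1-3\varepsilon)P$.
\end{enumerate}
Thus a spoiler is a scaled copy of the main agent, placed on a set $H_s$ that few of the main agent's tuples meet twice. The first lemma shows that she has little use for a small part of this set.

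\begin{lemma}\label{lem:convex}
If $s$ has level $i$ and $T\subseteq H_s$, then $P_s(T)\le(\mu(T)/t_i)^{k/2}$.
\end{lemma}

\begin{proof}
Call a random tuple $(X_1,\dots,X_k)$ {\it good} if $\EE[\prod_h g_h(X_h)]\le\prod_h\EE[g_h(X_h)^2]^{1/2}$ for all nonnegative functions $g_1,\dots,g_k$. Carlen, Lieb and Loss \cite{CLL06} proved that the permanent of a $k\times k$ matrix is at most $k!/k^{k/2}$ times the product of the Euclidean norms of its columns. Equivalently, $(\sigma(1),\dots,\sigma(k))$ is good for a uniformly random permutation $\sigma$.

A column drawn by the sparse rule can be generated as $X_h=\zeta_h\mathbf 1[\sigma(h)=1]$, with independent Bernoulli variables $\zeta_h$ of mean $kt_i$. Averaging over the $\zeta_h$ first and applying Jensen's inequality shows that this column is good. Independent entries are also good, and so is a mixture of good tuples with the same marginals. Hence every column of $\nu$ is good, and so is a constant column.

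If $(X_h)_h$ and $(Y_h)_h$ are independent good tuples, then $((X_h,Y_h))_h$ is good: apply the inequality for $X$ conditionally on $Y$, and then the inequality for $Y$. So $\nu$ conditioned on $u_1,\dots,u_k\in H_s$ is good. Its marginals are $\mu(\cdot\mid H_s)$. Take $g_h=\mathbf 1_T$.
\end{proof}

Fix prices $p$ and write $\pi(u)=p(u)/\mu(u)$. For a set $A$ of unsold items and $\rho\in[0,1]$, define the {\it surplus}
\[
U_\rho(A)=\max_{S\subseteq A}\big(\rho P(S)-p(S)\big).
\]
It is nonnegative and nondecreasing in both $\rho$ and $A$. A random tuple meets a set $Z$ with probability at most $k\mu(Z)$, so
\begin{equation}\label{eq:lip}
U_\rho(A\cup Z)\le U_\rho(A)+k\mu(Z).
\end{equation}

We control the surplus by sharing the weight of each tuple among its items. A {\it sharing} on $A$ consists of functions $\phi_1,\dots,\phi_k\colon\Omega^k\to[0,1]$ whose sum is the indicator of $A^k$. Its {\it load} is $\ell(u)=\sum_h\EE_\nu[\phi_h\mid u_h=u]\in[0,k]$. For $S\subseteq A$ we have $P(S)\le\int_S\ell\dd\mu$, because the tuples inside $S$ give all their weight to $S$. Therefore
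\begin{equation}\label{eq:dual}
U_\rho(A)\le\int_A(\rho\ell-\pi)^+\dd\mu .
\end{equation}
The next lemma is a special case of Fujishige's theory of lexicographically optimal bases \cite{Fuj80}.

\begin{lemma}\label{lem:share}
If $\pi>0$ on $A$, there is a sharing on $A$ with the following properties for every $\rho\in[0,1]$. A tuple gives weight to $B_\rho=\{u\in A:\rho\ell(u)>\pi(u)\}$ only if all its items lie in $B_\rho$. Consequently $P(B_\rho)=\int_{B_\rho}\ell\dd\mu$, and \eqref{eq:dual} is an equality.
\end{lemma}

\begin{proof}
Choose a sharing that minimizes $\int_A\ell^2/\pi\dd\mu$. For a tuple $e=(u_1,\dots,u_k)\in A^k$, the derivative of the objective with respect to $\phi_h(e)$ is $2\nu(e)\ell(u_h)/\pi(u_h)$, and $\nu(e)>0$. Hence $\phi_h(e)>0$ only if $u_h$ minimizes $\ell/\pi$ among the items of $e$. This proves the first property. The formula for $P(B_\rho)$ follows, and $S=B_\rho$ attains the right-hand side of \eqref{eq:dual}.
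\end{proof}

We can now describe the effect of one spoiler.

\begin{lemma}\label{lem:step}
Suppose that $\pi\ge\varepsilon$ on the set $A$ of unsold items, and that a spoiler of level $i$ with valuation $v$ buys $T$. Let $A'=A\setminus T$, $t=t_i$ and $\eta=U_{(i-1)\Delta}(A)$. The following holds, uniformly in $A$:
\begin{enumerate}[itemsep=0pt,label=\normalfont(\alph*)]
\item $U_{i\Delta}(A')\le\eta+o(1)$.\label{step-a}
\item $v(T)\le\frac{1+3\varepsilon}{k-1}\big(U_1(A)-U_1(A')+\eta\big)+o(1)$.\label{step-b}
\item $\mu(T)\le t\mu(A)+o(1)$ and $U_1(A')\le k\big(t\mu(A)-\mu(T)\big)+\eta+o(1)$.\label{step-c}
\end{enumerate}
\end{lemma}

\begin{proof}
Take the sharing of Lemma \ref{lem:share}, let $(x,s)$ be the spoiler's draw, and let $B=B_x$. The sharing and the set $B$ do not depend on $s$. Since prices are positive on $A$, we have $T\subseteq H_s$.

\smallskip\noindent{\it A random coordinate changes little.} Let $F\in[0,1]$ be a function of independent columns, each of whose possible values has probability at least $\kappa$. By orthogonality, the sum over all coordinates $s'$ of $\Var(\EE[F\mid\text{column }s'])$ is at most $\Var(F)\le1$. As $s$ is uniform among $n$ coordinates,
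\begin{equation}\label{eq:bessel}
\EE_s\Big[\max_c\big|\EE[F\mid\text{column }s=c]-\EE[F]\big|\Big]\le(\kappa n)^{-1/2}.
\end{equation}
Define $\ell_s(u)=\sum_h\EE_\nu[\phi_h\mid u_h=u\text{ and all entries of column $s$ are equal}]$. Conditionally on $u_h=u$, the columns are still independent, and each possible value has probability at least $\kappa$. We apply \eqref{eq:bessel} to $\phi_h$ under this conditioning, for each $h$ and $u$. We also apply it to $\mathbf 1_A(u_1)$ and to $\mathbf 1_B(u_1)\ell(u_1)/k$. This gives
\begin{equation}\label{eq:transfer}
\int|\ell_s-\ell|\dd\mu=o(1),\qquad \mu(A\cap H_s)=t\mu(A)+o(1),\qquad \int_{B\cap H_s}\ell\dd\mu=tP(B)+o(1).
\end{equation}

\smallskip\noindent{\it The spoiler buys almost exactly $T^*=B\cap H_s$.} Consider the sharing restricted to the tuples inside $H_s$. It shows that $tP_s(S)\le\int_S\ell_s\dd\mu$ for every $S\subseteq A\cap H_s$. By Lemma \ref{lem:share}, equality holds for $S=T^*$. Since $T$ maximizes the utility, $\int_T(x\ell_s-\pi)\dd\mu\ge\int_{T^*}(x\ell_s-\pi)\dd\mu$. The function $x\ell-\pi$ is positive on $T^*$ and nonpositive on $T\setminus T^*$. Hence, by \eqref{eq:transfer},
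\[
\int_{T\triangle T^*}|x\ell-\pi|\dd\mu=o(1).
\]
Fix $0<r<\varepsilon/2$. If $u\in A$ satisfies $|x\ell(u)-\pi(u)|\le r$, then $\ell(u)\ge\varepsilon/2$, and $x$ is within $2r/\varepsilon$ of $\pi(u)/\ell(u)$. For each $u$ this has probability at most $4r/(\varepsilon\Delta)$. The remaining items of $T\triangle T^*$ have measure at most $o(1)/r$. As $r$ is arbitrary, $\mu(T\triangle T^*)=o(1)$. In particular,
\begin{equation}\label{eq:value}
v(T)\le\int_T\ell_s\dd\mu=tP(B)+o(1).
\end{equation}

\smallskip\noindent{\it The loads after the purchase.} The tuples whose column $s$ is zero contribute exactly $q\ell_s(u)$ to the load of an item $u\notin H_s$, where, by \eqref{eq:tau},
\[
q=\frac{\nu(\text{column $s$ is zero})}{1-t}=(1-\Delta)\frac{1-kt}{1-t}+\Delta(1-t)^{k-1}\le(i-1)\Delta .
\]
By \eqref{eq:transfer} and Lemma \ref{lem:share},
\begin{equation}\label{eq:dead}
\int_A(q\ell_s-\pi)^+\dd\mu\le U_q(A)+o(1)\le\eta+o(1).
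\end{equation}
Restrict the sharing to the tuples inside $A\setminus T^*$. An item of $B\setminus H_s$ receives weight only from tuples inside $B$, and such a tuple avoids $T^*$ only if its column $s$ is zero. So the new load is at most $q\ell_s$ on $B\setminus H_s$, and at most $\ell$ elsewhere. From \eqref{eq:lip}, \eqref{eq:dual} and \eqref{eq:dead} we get, for every $\rho\le1$,
\[
U_\rho(A')\le\eta+\int_{A\setminus B}(\rho\ell-\pi)^+\dd\mu+o(1).
\]
For $\rho=i\Delta\le x$ the integral vanishes, which proves \ref{step-a}. For $\rho=1$ it equals $U_1(A)-\int_B(\ell-\pi)\dd\mu$. This is at most $U_1(A)-(1-x)P(B)$, because $\pi<x\ell$ on $B$. Since $1-x\ge\varepsilon$, we also have
\[
t\le\frac{1-x+3\Delta}{k-1}\le\frac{(1+3\varepsilon)(1-x)}{k-1}.
\]
Together with \eqref{eq:value}, this proves \ref{step-b}.

Finally, restrict the sharing to the tuples inside $A\setminus H_s$. Then \eqref{eq:dual} and \eqref{eq:dead} give $U_1(A\setminus H_s)\le\eta+o(1)$. The set $A'$ is obtained from $A\setminus H_s$ by adding $(A\cap H_s)\setminus T$, which has measure $t\mu(A)-\mu(T)+o(1)$. Now \ref{step-c} follows from \eqref{eq:lip}.
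\end{proof}

The next inequality is the only place where we use $k\ge25$.

\begin{lemma}\label{lem:numeric}
Let $k\ge25$, $0<x<1$ and $0<z\le a\le1$, and suppose that $xz^{k/2-1}\ge\alpha_k$. Then
\[
\alpha_k(1-a)+\tau(x)\Big(xz^{k/2}+\frac{k}{k-1}(a-z)\Big)\le\alpha_k .
\]
\end{lemma}

\begin{proof}
The left-hand side is affine in $a$. For $a=z$, it is at most $\alpha_k(1-z+z^{k/2})\le\alpha_k$ by \eqref{eq:alpha}. So let $a=1$. The left-hand side is then convex in $z$, and $z\in[z_0,1]$ with $z_0=(\alpha_k/x)^{2/(k-2)}$. The case $z=1$ is \eqref{eq:alpha}.

For $z=z_0$ we use $\tau(x)\le\min\{1/k,(1-x)/(k-1)\}$, $1-z_0\le\ln(1/z_0)$ and $\alpha_k>1/(4k)$. The left-hand side is at most
\[
\frac{\alpha_k}{k}+\frac{2k}{(k-1)^2(k-2)}\,(1-x)\ln(4kx).
\]
Furthermore, $(1-x)\ln(4kx)\le(1-x)(\ln k-1+4x)\le(\ln k+3)^2/16$. Thus the second term is at most $(1-1/k)/(4k)<(1-1/k)\alpha_k$, provided that
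\[
(\ln k+3)^2\le2(k-2)(1-1/k)^3 .
\]
The right-hand side is at least $2(k-5)$. At $k=25$ we have $(\ln k+3)^2<39<2(k-5)$, and the derivative of $(\ln k+3)^2$ is less than two for $k\ge25$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We verify \eqref{eq:goal} with $\beta=\alpha_k$. Fix the prices and a regular sequence. The additive agents obtain at most $\varepsilon$ in total. The first agent is additive, and after her every unsold item satisfies $\pi\ge\varepsilon$. Since $\Delta P(S)\le\varepsilon\mu(S)$, we have $U_\Delta=0$ from then on. By induction, using Lemma \ref{lem:step}\ref{step-a} and regularity, $U_{i\Delta}=o(1)$ from the first appearance of level $i$ on. When a main agent arrives, we therefore have $U_{1-2\varepsilon}=o(1)$. If she buys $S$, then $p(S)\le(1-3\varepsilon)P(S)$, so $\varepsilon P(S)\le U_{1-2\varepsilon}$. Hence the main agents obtain $o(1)$.

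It remains to bound the welfare of the spoilers. Call a spoiler's purchase $T$ {\it light} if $v(T)\le\alpha_k\mu(T)$. If all these purchases are light, their total value is at most $\alpha_k$. Otherwise, consider the first one that is not light. Let $x$ and $t$ be its parameters, let $a$ be the measure of the unsold items just before it, and let $z=\mu(T)/t$. We split the welfare of the spoilers into three parts.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The earlier purchases are light, so their total value is at most $\alpha_k(1-a)$.
\item By Lemma \ref{lem:convex}, this purchase has value at most $xtz^{k/2}$. As it is not light, $xz^{k/2-1}>\alpha_k$.
\item By Lemma \ref{lem:step}\ref{step-c}, we have $z\le a+o(1)$, and $U_1\le kt(a-z)+o(1)$ after this purchase. The surplus $U_1$ is nonnegative and never increases. Summing Lemma \ref{lem:step}\ref{step-b} over the later spoilers, their total value is at most $\frac{1+3\varepsilon}{k-1}\,kt(a-z)+o(1)$.
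\end{enumerate}
The purchase occurs at a random time, but its error terms are bounded by the sum of the absolute errors of all $m$ agents, so they are $o(1)$. We can replace $a$ by $\max\{a,z\}$ at a cost of $o(1)$. Since $|\tau'|\le1$ on $[0,1]$, we also have $t\le\tau(x)+3\Delta$. By Lemma \ref{lem:numeric}, the three parts add up to at most $\alpha_k+O(\varepsilon)+o(1)$.
\end{proof}

\section{An Upper Bound for Every $k$: Proof of Theorem \ref{thm:all}}\label{sec:all}

For small $k$, Lemma \ref{lem:convex} is too weak to control partial purchases. We use instead valuations that factorize, so that a partial purchase damages all bundles at a common rate.

Let $L=k-1$. The items form $L$ groups $F_1,\dots,F_L$ of $n$ items each. For a set $S$, write
\[
|S|_j=\frac{|S\cap F_j|}{n},\qquad Q_j(S)=\frac1L\,|S|_j^2\prod_{h\ne j}|S|_h .
\]
The size parameter is a rational number $\delta\to0$. For each $\delta$ we take $n$ sufficiently large and such that the set sizes below are integers. The classes are, in order:
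\begin{enumerate}[label=(\roman*)]
\item For $i=1,\dots,I$, and within each level for $j=1,\dots,L$, the spoiler of level $i$ and group $j$. Let $y=1-(i-1)\Delta$. She draws $x$ as before and, independently, a set $R$ consisting of $yn$ uniformly random items of $F_j$ and $\delta yn$ uniformly random items of each other group. Her valuation is
\[
v(S)=\frac{xy}{L}\Big(\frac{|S\cap R|_j}{y}\Big)^2\prod_{h\ne j}\frac{|S\cap R|_h}{\delta y}.
\]
\item The main agent, with valuation $(1-3\varepsilon)\sum_jQ_j$.
\end{enumerate}
These valuations are PH-$k$, and they are bounded by the uniform probability measure on the items. The small samples from the other groups make a spoiler sensitive to the sales in those groups.

Fix prices $p$. No item has a marginal value above $2/(\delta n)$, so we discard the items with a larger price. For a set $A$ of unsold items and $\rho\in[0,1]$, define
\[
c_j(S)=p(S\cap F_j)+\delta p(S\setminus F_j),\qquad
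U_j(\rho,A)=\max_{S\subseteq A}\big(\rho Q_j(S)-c_j(S)\big),\qquad
V(A)=\prod_h|A|_h .
\]
Let $\Phi(\xi)=1/4$ for $\xi\le1/2$ and $\Phi(\xi)=\xi(1-\xi)$ for $\xi\ge1/2$. The analysis rests on the following inequality.

\begin{lemma}\label{lem:phi}
Let $\xi,w\in[0,1]$, $\theta=(1-\xi)w$ and $\xi'=\xi/(1-\theta)$, with $\xi'=0$ if $\theta=1$. Then $\xi\le\xi'\le1$ and
\[
\xi(1-\xi)w^2+(1-\theta)\Phi(\xi')\le\Phi(\xi).
\]
\end{lemma}

\begin{proof}
Let $d=1-\theta\in[\xi,1]$; the bounds on $\xi'$ follow. If $d\ge2\xi$, then $\xi\le1/2$ and $w\le(1-2\xi)/(1-\xi)$, so $\xi w\le2\xi(1-2\xi)\le1/4$. The left-hand side is $\xi w\theta+(1-\theta)/4\le1/4$.

If $d<2\xi$, then $\xi'>1/2$. Using $d-\xi=(1-\xi)(1-w)$, the left-hand side equals
\[
\xi(1-\xi)\Big(w^2+\frac{1-w}{d}\Big)=\xi(1-\xi)+\frac{\xi w}{d}\,(d-\xi)(1-\xi-d).
\]
For $\xi\ge1/2$ the last term is nonpositive. For $\xi<1/2$ it is at most $(1-2\xi)^2/4$, because $0\le \xi w/d\le1$, and the sum is at most $1/4$.
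\end{proof}

In the next lemma, $\xi$ is a random variable determined by the past. It records a level up to which no spoiler has a noticeable utility.

\begin{lemma}\label{lem:step2}
Suppose that $(i-1)\Delta\le\xi\le1$ and $U_h(\xi,A)=o(1)$ for all $h$. Suppose that a spoiler of level $i$ and group $j$, with valuation $v$, buys $T$, and let $A'=A\setminus T$. Then there is $\xi'\in[\xi,1]$, determined by the history up to this purchase, such that:
\begin{enumerate}[itemsep=0pt,label=\normalfont(\alph*)]
\item $L\,v(T)\le V(A)\big(\Phi(\xi)+4\varepsilon\big)-V(A')\big(\Phi(\xi')+4\varepsilon\big)+o(1)$.\label{two-a}
\item $U_h(\xi',A')=o(1)$ for all $h$, and $U_j(i\Delta,A')=o(1)$.\label{two-b}
\end{enumerate}
\end{lemma}

\begin{proof}
Sort each set $A\cap F_h$ by increasing price. Let $r_h\in\{y,\delta y\}$ be the sampling rate of $R$ in $F_h$. For a fixed prefix $J$ of this order, $|J\cap R|_h/r_h$ and $p(J\cap R)/r_h$ have means $|J|_h$ and $p(J)$. For fixed $\delta$ their variances are $O(1/n)$, since prices are at most $2/(\delta n)$. All these quantities are monotone in $J$. Chebyshev's inequality on a fine grid of prefixes therefore gives convergence uniformly in $J$. For large enough $n$ we obtain, uniformly over all sets $B$ made of one prefix per group,
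\begin{equation}\label{eq:sample}
v(B\cap R)=xy\,Q_j(B)+o(1),\qquad p(B\cap R)=y\,c_j(B)+o(1).
\end{equation}
In each group the spoiler takes the cheapest available items of $R$. Exchanging items of the same group and price does not affect $V$ or the $U_h$. Taking additional free items outside $R$ does not change $v(T)$ and can only decrease $V$ and the $U_h$. So we may assume that $T=B\cap R$ for such a set $B$.

Consider first the event $x<\xi$. The spoiler's utility is nonnegative and $U_j(\xi,A)=o(1)$, so \eqref{eq:sample} gives $(\xi-x)Q_j(B)=o(1)$. Since $x$ is independent of $\xi$ and has density $1/\Delta$, it follows that $v(T)=o(1)$ on this event. We take $\xi'=\xi$, and both claims follow by monotonicity.

From now on $x\ge\xi$. Then
\[
\varepsilon\le1-\xi\le y\le1-\xi+2\Delta,\qquad x\le\xi+2\Delta,\qquad xy\le\xi(1-\xi)+4\Delta .
\]
Let $a=|A|_j$, $b=|B|_j$ and $w=b/a$, with $w=0$ if $a=0$. Define $\theta$ and $\xi'$ as in Lemma \ref{lem:phi}, so that $\xi'(1-\theta)=\xi$. We have
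\begin{equation}\label{eq:damage}
|T|_j=yb+o(1)\ge\theta a-o(1),\qquad\text{and so}\qquad V(A')\le(1-\theta)V(A)+o(1).
\end{equation}
By \eqref{eq:sample}, $L\,v(T)\le xy\,w^2V(A)+o(1)$. Also $4\Delta w^2\le4\varepsilon\theta$. Hence
\[
L\,v(T)\le V(A)\big(\xi(1-\xi)w^2+4\varepsilon\theta\big)+o(1),
\]
and \ref{two-a} follows from Lemma \ref{lem:phi} and \eqref{eq:damage}.

To prove \ref{two-b}, first let $h\ne j$. Given $S\subseteq A'$, put $S^+=S\cup(T\cap F_j)\subseteq A$. As $|S^+|_j\le a$, \eqref{eq:damage} gives $|S|_j\le(1-\theta)|S^+|_j+o(1)$. Therefore $\xi'Q_h(S)\le\xi Q_h(S^+)+o(1)$. Moreover $c_h(S^+)\le c_h(S)+\delta$, because $p(T)\le v(T)\le1$. Thus $U_h(\xi',A')\le U_h(\xi,A)+o(1)=o(1)$.

It remains to treat group $j$. Let $J_z$ be the prefix of $A\cap F_j$ with $|J_z|_j=z$, let $C(z)=p(J_z)$, and for $\lambda\geq 0$ define
\[
G(\lambda)=\max_{S\subseteq A\setminus F_j}\Big(\frac\lambda L\prod_{h\ne j}|S|_h-\delta p(S)\Big).
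\]
The function $G$ is convex, nondecreasing and 1-Lipschitz, with $G(0)=0$. We have $U_j(\rho,A)=\max_z(G(\rho z^2)-C(z))$. The hypothesis on $U_j(\xi,A)$, and the optimality of $T$ together with \eqref{eq:sample}, give uniformly in $z$
\[
C(z)\ge G(\xi z^2)-o(1),\qquad C(z)-C(b)\ge G(xz^2)-G(xb^2)-o(1).
\]
Every prefix of $A'\cap F_j$ has the form $J_z\setminus T$. Put $g=\min\{z,b\}$ and $z'=z-yg$. Then $|J_z\setminus T|_j=z'+o(1)$, and
\begin{align*}
p(J_z\setminus T)&=(1-y)C(g)+C(z)-C(g)+o(1)\\
&\ge G\big((1-y)\xi g^2\big)+G(xz^2)-G(xg^2)-o(1)\ \ge\ G(\lambda)-o(1),
\end{align*}
where $\lambda=(1-y)\xi g^2+x(z^2-g^2)$. Both inequalities use the convexity of $G$, and the second also uses $(1-y)\xi\le x$.

We bound $\lambda$ in two ways. We have $yg\ge\theta z$, since $y\ge\theta$ and $yb\ge\theta a$. So $z'\le(1-\theta)z$, and
\[
\lambda\ge\xi(z^2-yg^2)\ge\xi zz'\ge\xi'(z')^2 .
\]
Also $\xi\ge1-y\ge x(1-y)$, and hence
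\[
\lambda\ge x\big((1-y)^2g^2+z^2-g^2\big)\ge x(z')^2 .
\]
Removing items from the other groups can only decrease $G$. It follows that $U_j(\rho,A')=o(1)$ for both $\rho=\xi'$ and $\rho=x$. Since $x\ge i\Delta$, this proves \ref{two-b}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We verify \eqref{eq:goal} with $\beta=1/(4L)$. Fix the prices and a regular sequence. Start with $\xi=0$, for which all the $U_h$ vanish. After each spoiler, replace $\xi$ by the value $\xi'$ of Lemma \ref{lem:step2}. Once all the classes of level $i$ have appeared, replace $\xi$ by $\max\{\xi,i\Delta\}$. By Lemma \ref{lem:step2}\ref{two-b} and monotonicity, $U_h(\xi,A)=o(1)$ holds for all $h$ at all times. By regularity, $\xi\ge(i-1)\Delta$ whenever a spoiler of level $i$ arrives, so the lemma always applies.

The potential $V(A)(\Phi(\xi)+4\varepsilon)$ is nonnegative and initially at most $1/4+4\varepsilon$. It does not increase when $\xi$ is raised or items are sold. By Lemma \ref{lem:step2}\ref{two-a}, the spoilers obtain at most $(1/4+4\varepsilon)/L+o(1)$ in total.

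When a main agent arrives, $\xi\ge1-2\varepsilon$. Suppose that she buys $S$, and let $Q=\sum_jQ_j(S)\le1$. Then $p(S)\le(1-3\varepsilon)Q$. Summing the inequalities $\xi Q_j(S)\le c_j(S)+o(1)$ over $j$ gives
\[
(1-2\varepsilon)Q\le(1+L\delta)\,p(S)+o(1)\le(1-3\varepsilon)Q+o(1).
\]
So $Q=o(1)$, and the total welfare is at most $1/(4k-4)+O(\varepsilon)+o(1)$.
\end{proof}

{\small
\begin{thebibliography}{10}

\bibitem{BK23}
A.~Braun and T.~Kesselheim.
\newblock Simplified prophet inequalities for combinatorial auctions.
\newblock In {\em SOSA}, 2023. arXiv:2211.00707.

\bibitem{CLL06}
E.~Carlen, E.~H. Lieb, and M.~Loss.
\newblock An inequality of Hadamard type for permanents.
\newblock {\em Methods and Applications of Analysis}, 13(1), 2006.

\bibitem{CCFPW22}
J.~Correa, A.~Cristi, A.~Fielbaum, T.~Pollner, and S.~M. Weinberg.
\newblock Optimal item pricing in online combinatorial auctions.
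\newblock In {\em IPCO}, pages 126--139, 2022.

\bibitem{DFKL20}
P.~D\"utting, M.~Feldman, T.~Kesselheim, and B.~Lucier.
\newblock Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs.
\newblock {\em SIAM Journal on Computing}, 49(3):540--582, 2020.

\bibitem{EH26}
H.~Esfandiari and M.~Hajiaghayi.
\newblock Prophet secretary for matroids and XOS valuations: A separation at $1-1/e$ and a $0.6767$ guarantee for i.i.d.\ weights.
\newblock arXiv:2611.06891, 2026.

\bibitem{FFIILS15}
U.~Feige, M.~Feldman, N.~Immorlica, R.~Izsak, B.~Lucier, and V.~Syrgkanis.
\newblock A unifying hierarchy of valuations with complements and substitutes.
\newblock In {\em AAAI}, pages 872--878, 2015.

\bibitem{FGL15}
M.~Feldman, N.~Gravin, and B.~Lucier.
\newblock Combinatorial auctions via posted prices.
\newblock In {\em SODA}, pages 123--135, 2015.

\bibitem{Fuj80}
S.~Fujishige.
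\newblock Lexicographically optimal base of a polymatroid with respect to a weight vector.
\newblock {\em Mathematics of Operations Research}, 5(2):186--196, 1980.

\bibitem{MSV23}
J.~Marinkovic, J.~A. Soto, and V.~Verdugo.
\newblock Online combinatorial assignment in independence systems.
\newblock arXiv:2311.00890, 2023.

\bibitem{SV24}
J.~Soto and V.~Verdugo.
\newblock Prophet upper bounds for online matching and auctions.
\newblock arXiv preprint, October 2024.

\end{thebibliography}}

\end{document}
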